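# Lower Bounds for Inferring Borrowable Fractional Ownership Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borrowable fractional ownership types, due to Nakayama et al., combine fractional permissions with Rust-style lifetimes. Their inference was left open, with the expectation that lifetime annotations would make it easy. We show that typability is NP-complete even if the lifetime of every variable is given and at most three lifetimes are in scope. We then determine how much richer types must become for inference to be tractable, within the extension in which every sum of types is a type. For programs with given lifetime commands and at most $m$ lifetimes in scope, linear programming infers types that mention at most $m$ lifetimes each. Unless P = NP, this cannot be improved to $m-1$ for any $m\ge3$, even on programs typable in the original system and even if all lifetime annotations may be replaced. This bound assumes that function types have fixed fractions, as in the original system. For programs without functions and with fixed lifetime commands, we still exclude every constant bound, again unless P = NP.

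**Keywords:** Ownership types · Type inference · Hardness of approximation

## 1 Introduction

Fractional ownership [2] suits automated verification because its typing constraints are linear, so types can be inferred in polynomial time [13, 14]. Nakayama, Matsushita, Sakayori, Sato and Kobayashi [10] combined the fractions of ConSORT [15] with the borrowing of RustHorn [9]. Their type $\mathbf{ref}^{\alpha,r}_{\beta,s}$ describes a reference that lives for $\alpha$, owns the fraction $r$, and has lent a further fraction $s$ until $\beta$ ends. They typed their benchmarks by hand, and suggested that inference should not be hard given Rust-like lifetime annotations [10, Sect. 7].

The obstacle is that these types are not closed under averaging. A reference may lend everything until $\beta$, or everything until $\gamma$, but it cannot lend half until each. An obvious remedy is to allow arbitrary sums of types, which we write as linear combinations of lifetimes. Fig. 1 shows such a typing.

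```
let w = mkref 0 in  // w : α
let y = w in        // y : β/2,  w : α − β/2
let z = w in        // z : γ/2,  w : α − β/2 − γ/2
endlft γ;           // w : α − β/2
endlft β;           // w : α
w := 1
```
*Fig. 1. A reference with two loans, where γ < β < α.*

This restores linear programming, but a type may now mention every lifetime in scope. We call the number of lifetimes it mentions its *width*. The original types have width at most two. One might hope for a compromise: a system of small width that accepts all the programs of [10] and has efficient inference. We show that, unless P = NP, no such system lies between the original one and its closure under sums.

Our contributions are as follows.

1. The closure under sums keeps the ownership invariant of [10]. Given the lifetime commands, with at most $m$ lifetimes in scope, it has polynomial-time inference with width at most $m$ (Theorem 1).
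2. For every $m\ge3$, achieving width $m-1$ is NP-hard, even for programs typable in [10] and even if their lifetimes may be chosen afresh (Theorem 2). Here $m$ can be as large as a fixed power of the program size.
3. Typability in [10] is NP-complete, even when every variable carries its lifetime (Corollary 1).
4. Unless P = NP, no constant width is achievable even for programs without functions, if their lifetime commands are kept (Theorem 3). So neither full function signatures nor polymorphism over fractions removes that difficulty.

These are worst-case results about typing. We do not use or study the translation of [10] into functional programs.

Section 2 recalls the language and its types, and Section 3 defines the closure. Sections 4 and 5 give the reductions. Section 6 discusses related work and Section 7 concludes. The appendices contain the proofs.

## 2 Source Language and Its Types

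### 2.1 Syntax

We use the language of [10], where $o$ is an arithmetic expression and references hold integers:

$$
\begin{aligned}
e ::={}& x \mid \mathtt{let}\ x=o\ \mathtt{in}\ e \mid \mathtt{let}\ x=y\ \mathtt{in}\ e \mid \mathtt{let}\ x=\mathtt{mkref}\ y\ \mathtt{in}\ e \mid \mathtt{let}\ x={*y}\ \mathtt{in}\ e\\
\mid{}& x:=y;\,e \mid \mathtt{ifz}\ x\ \mathtt{then}\ e_1\ \mathtt{else}\ e_2 \mid \mathtt{let}\ x=f\langle\vec\alpha\rangle(\vec y)\ \mathtt{in}\ e\\
\mid{}& \mathtt{alias}(x=y);\,e \mid \mathtt{newlft}\ \alpha\ \mathtt{in}\ e \mid \mathtt{endlft}\ \alpha;\,e \mid \mathtt{fail}
\end{aligned}
$$

The command $\mathtt{alias}(x=y)$ assumes that two references are equal. Lifetime commands have no run-time effect. A program consists of function definitions and a main expression. Each of these *bodies* is a tree, whose nodes we call *points*. All binders are distinct.

We use the following conventions for lifetimes.

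- A function declares lifetime parameters with a strict partial order, and the substitution at a call preserves that order.
- `newlft` places the new lifetime below all live ones, and `endlft` ends a minimal one.
- A body never ends its lifetime parameters, and it ends its own lifetimes before returning.

In [10] the declared order is part of the function type, and the last condition is enforced by the rule for function definitions on paths that return.

The program text thus determines the ordered set of live lifetimes at each point. The *depth* of a program is the largest size of such a set. A *reannotation* of a program is any program that agrees with it after erasing all lifetime commands, parameters, orders and arguments. It may have any depth.

We write $e_1\mathbin\square e_2$ for a conditional whose test is immaterial, since typing ignores integer values. We also use constants in place of integer variables and omit unused results of calls.

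### 2.2 Typing Rules

We call the system of [10] $\mathsf B$. Integer variables are typed as usual and are omitted from environments below. A reference type is $\mathbf{ref}^{\alpha,r}_{\beta,s}$, where $r,s\ge0$, $r+s\le1$, and $\beta<\alpha$ are live. Its *lifetime* is $\alpha$ and its *ownership* is $r$. If $s=0$ there is no $\beta$, and we write $\mathbf{ref}^{\alpha,r}$.

Addition is commutative and partial. It is given by two rules:

$$\mathbf{ref}^{\alpha,r_1+r_2}_{\beta,s_1+s_2}=\mathbf{ref}^{\alpha,r_1}_{\beta,s_1}+\mathbf{ref}^{\alpha,r_2}_{\beta,s_2}\tag{Share}$$

$$\mathbf{ref}^{\alpha,r+s}=\mathbf{ref}^{\alpha,r}_{\beta,s}+\mathbf{ref}^{\beta,s}\tag{Borrow}$$

The typings we construct use (Borrow) only with $\beta<\alpha$, even when $s=0$.

A *typing* gives each function a signature $\langle\vec\tau\rangle\to\langle\vec\tau'\mid\tau\rangle$ over its lifetime parameters. It gives each point $t$ an environment $\Gamma_t$. A function body starts with the input types $\vec\tau$, the main expression starts with the empty environment, and commands act as in Fig. 2.

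| Command | Effect on the environment |
|---|---|
| `let x = y` | $y:\tau$ becomes $x:\tau_x,\ y:\tau_y$, where $\tau=\tau_x+\tau_y$ |
| `alias(x = y)` | the two types are added, and their sum is split again |
| `let x = mkref y` | $x:\mathbf{ref}^{\alpha,1}$ for some live $\alpha$ |
| `x := y` | requires that $x$ has ownership 1 |
| `endlft β` | variables of lifetime $\beta$ are removed, and $\mathbf{ref}^{\alpha,r}_{\beta,s}$ becomes $\mathbf{ref}^{\alpha,r+s}$ |
| call with substitution $\theta$ | distinct arguments $y_i:\theta\tau_i$ become $y_i:\theta\tau_i'$, and the result has type $\theta\tau$ |
| return of $x$ | the environment is a pointwise sum of $x:\tau$, the parameters at their output types, and a discarded part |
| all others | no change, and `fail` has no requirement |

*Fig. 2. The rules of $\mathsf B$.*

## 3 The Additive Closure

### 3.1 Types and Rules

A type of the system $\mathsf A$ is a real vector indexed by the live lifetimes that is a nonnegative combination of the *generators*

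$$\alpha\qquad\text{and}\qquad\alpha-\beta\quad(\beta<\alpha).$$

The first means ownership until $\alpha$ ends. The second means ownership from the end of $\beta$ to the end of $\alpha$.

The ownership $\mathrm{Own}(\tau)$ is the sum of the coefficients of $\tau$, and the *width* of $\tau$ is the number of nonzero coefficients. The width of a typing is the largest width of a type in its environments.

The rules are those of Fig. 2 with four changes.

1. Addition is vector addition. A new reference has type $\alpha$ for some live $\alpha$, and a write requires ownership at least 1.
2. `endlft β` deletes the coordinate $\beta$ and removes no variable.
3. An argument may have type $\theta\tau_i+\rho_i$ before a call and $\theta\tau_i'+\rho_i$ after it, for any type $\rho_i$.
4. After any command, a type $\tau+\rho$ may be weakened to $\tau$.

These rules cover several natural extensions of $\mathsf B$. They allow multiple simultaneous loans and implicit reborrowing at calls. They also allow shortening a lifetime, because $\alpha=\beta+(\alpha-\beta)$.

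### 3.2 Properties

During an execution, the *holders* of an address are the variables pointing to it in the running body and in the suspended callers. An argument of a suspended call counts with its retained type $\rho_i$.

**Theorem 1.**

(a) *Every $\mathsf B$-typable program has an $\mathsf A$-typing of width at most 2.*

(b) *Throughout any execution of an $\mathsf A$-typed program, the ownerships of the holders of each address sum to at most 1.*

(c) *Given a program of depth $m$, one can decide in polynomial time whether it is $\mathsf A$-typable and, if so, find a typing of width at most $m$.*

Part (b) is the invariant of [10, Theorem 1]. The proof is in Appendix A.

## 4 The Main Lower Bound

### 4.1 Statement

The algorithm of Theorem 1 makes no attempt to keep types narrow. Its worst-case width is nevertheless optimal unless P = NP.

**Theorem 2.** *Given a 3-CNF formula $\varphi$ and $m\ge3$, one can construct in time polynomial in $|\varphi|$ and $m$ a program $P$ of depth $m$, and prescribe a lifetime for each of its reference variables, so that the following hold.*

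(a) *If $\varphi$ is satisfiable, then $P$ has a $\mathsf B$-typing in which all fractions are 0 or 1 and every reference variable always has its prescribed lifetime.*

(b) *If $\varphi$ is unsatisfiable, then no reannotation of $P$ has an $\mathsf A$-typing of width less than $m$.*

*The program has no recursion, and each function has one lifetime parameter. Every run allocates one cell, so all alias assumptions are true.*

**Corollary 1.**

(i) *$\mathsf B$-typability is NP-complete, even at depth 3 with the lifetime of every variable prescribed.*

(ii) *Fix $k\ge2$. Suppose a class of programs contains all $\mathsf B$-typable programs, and each of its members has a reannotation with an $\mathsf A$-typing of width at most $k$. Then membership is NP-hard, already at depth $k+1$.*

(iii) *For some $\delta>0$, it is NP-hard to distinguish $\mathsf B$-typable programs of size $N$ from programs none of whose reannotations has an $\mathsf A$-typing of width at most $N^\delta$.*

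Typings with rational coefficients can be checked in polynomial time. So, unless P = NP, no polynomial-time algorithm finds such a typing of width $m-1$ for every $\mathsf B$-typable program of depth $m$.

The reduction forces function signatures to describe locally consistent probability distributions. If $\varphi$ is unsatisfiable, one of these distributions has large support. A fragment of the main expression then forces a single reference to regain its ownership in $m$ steps. The proofs for this section are in Appendix B.

### 4.2 Local Solutions

Let $\varphi$ have variables $X_1,\dots,X_n$ and no empty clause. Choose a prime $q$ with $8nm^4<q\le16nm^4$, and let $\mathbb F=\mathbb Z/q\mathbb Z$.

We form a constraint system over $\mathbb F$. Its *unknowns* are the $X_i$ and the *fingerprints* $H_{p,i}$, for $p\in\mathbb F$ and $0\le i\le n$. Its constraints are the clauses of $\varphi$ together with

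$$X_i\in\{0,1\},\qquad H_{p,0}=0,\qquad H_{p,i}=pH_{p,i-1}+X_i.$$

Each constraint involves at most three unknowns and is satisfiable on its own. Every satisfying assignment of $\varphi$ extends to a solution.

A *local solution* assigns a probability distribution $\mu_S$ on $\mathbb F^S$ to each set $S$ of one to five unknowns, subject to two conditions:

- $\mu_T$ is the marginal of $\mu_S$ whenever $T\subseteq S$;
- every constraint whose unknowns lie in $S$ holds with probability 1 under $\mu_S$.

We write $\mu_H$ for $\mu_{\{H\}}$.

**Lemma 1.** *If there is a local solution in which $|\operatorname{supp}\mu_H|\le2m^2$ for every fingerprint $H$, then $\varphi$ is satisfiable.*

Let $\Pi$ be the following family of surjections $\mathbb F\to\{1,\dots,m\}$, due to Carter and Wegman [4]:

$$a\mapsto1+\big(((ua+v)\bmod q)\bmod m\big)\qquad(u,v\in\mathbb F,\ u\ne0).$$

**Lemma 2.** *Every $A\subseteq\mathbb F$ with $|A|>2m^2$ is mapped onto $\{1,\dots,m\}$ by some $\pi\in\Pi$.*

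For $\pi\in\Pi$ and $1\le j<m$, put $C_{\pi,j}=\{a:\pi(a)\le j\}$.

### 4.3 The Program

Every function has one lifetime parameter $\alpha$, which is prescribed for all its reference parameters. Every branch returns the integer 0.

For each fingerprint $H$, each $\pi\in\Pi$ and each $1\le j<m$, define

$$G_{H,\pi,j}\langle\alpha\rangle(y,z)\ \{\ \mathtt{alias}(y=z);\ y:=0;\ 0\ \}.$$

For each set $S$ of one to five unknowns, define a function $F_S$ with a parameter $x_a$ for each $a\in\mathbb F^S$. For nonempty $C\subseteq\mathbb F^S$, let $x_C$ be the first parameter with index in $C$. To *gather* $C$ means to execute $\mathtt{alias}(x_C=x_a)$ for each of the other $a\in C$. The body of $F_S$ is a choice among these branches:

- **Write.** Gather $C$ and execute $x_C:=0$. There is one branch for $C=\mathbb F^S$. For each constraint within $S$, there is another in which $C$ is the set of tuples satisfying it.
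- **Marginal.** For each nonempty $T\subsetneq S$, there is a branch that gathers every fibre $C_b=\{a:a|_T=b\}$ and calls $F_T\langle\alpha\rangle$ on $(x_{C_b})_{b\in\mathbb F^T}$.
- **Threshold.** If $S=\{H\}$ for a fingerprint $H$, there is a branch for each $\pi$ and $j$. It gathers $C=C_{\pi,j}$ and its complement, and calls $G_{H,\pi,j}\langle\alpha\rangle(x_C,x_{\mathbb F\setminus C})$.

The main expression is a choice among two kinds of branches:

- **Entry**, one for each $S$. Start a lifetime $\alpha$, allocate a reference, and make $q^{|S|}-1$ copies of it by `let`, all with prescribed lifetime $\alpha$. Pass these references to $F_S\langle\alpha\rangle$, and end $\alpha$.
- **Staircase**, one for each $H$ and $\pi$, as in Fig. 3.

```
lend(y, β) abbreviates, with c fresh:
    let c[α_m] = w in let y[β] = c in alias(w = c);

newlft α_m in ... newlft α_1 in
let w[α_m] = mkref 0 in
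for j = m−1, ..., 1:
    lend(z_j, α_j)
    if j < m−1:  let d_j[α_j] = z_(j+1) in alias(z_j = d_j);
// point s
for j = 1, ..., m−1:
    lend(y_j, α_j)
    G_(H,π,j)<α_j>(y_j, z_j);      // point t_j
    endlft α_j;
w := 0;                            // point t_m
endlft α_m; 0
```
*Fig. 3. The staircase for $H$ and $\pi$. Brackets show prescribed lifetimes. The `for` and `if` lines are expanded when the program is generated.*

There are $O((nq)^5)$ functions $F_S$, each with at most $q^5$ parameters, and $|\Pi|<q^2$. Hence the construction takes polynomial time.

## 5 Programs without Functions

Theorem 2 uses the fact that all calls to a function share the fractions in its signature. The next result does not depend on how functions are typed. In exchange, it keeps the lifetime commands fixed and does not bound the depth.

**Theorem 3.** *Fix $k\ge2$, and consider programs with no functions and one `mkref`. Unless P = NP, no polynomial-time algorithm accepts all such programs that are $\mathsf B$-typable and rejects all those with no $\mathsf A$-typing of width at most $k$.*

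We adapt Chekuri and Khanna's reduction from graph colouring to vector scheduling [5]. Each vertex corresponds to a period of time, and its colour is the variable that will own the cell in that period. For each clique and colour, one branch passes the corresponding ownership through a single reference. A monochromatic clique makes the type of that reference wide. Appendix C gives the construction and proof.

## 6 Related Work

The closest work is [10], which defines $\mathsf B$ and poses the inference problem. We know of no earlier complexity bound for it. Inference by linear programming, which Theorem 1(c) follows, appears in Terauchi [14] and in Suenaga and Kobayashi [13], for systems without lifetimes.

Chen, Long and Xie [6] type a lender by subtracting a list of borrows from its original permission. Our generators have a similar reading, but their calculus has no numerical fractions, and we claim no lower bound for it. Brandon et al. [3] infer borrows and lifetimes for a pure functional language, inserting reference counting where typing fails.

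Local solutions are those of the Sherali–Adams relaxation [12]. Barto and Kozik [1] recover a solution from constant-size lists of partial solutions, under a much weaker consistency assumption than ours. Lemma 1 assumes exact consistency and handles lists of polynomial size, using standard fingerprinting (cf. [8]). Decoding an assignment from short lists of polynomial evaluations also occurs in a recent reduction to the closest vector problem [11]; we use no result from it. Lemma 2 is a standard second-moment argument.

## 7 Conclusion and Future Work

Complete inference for borrowable fractional ownership is NP-hard even when every variable carries its lifetime. Closing the types under addition makes inference polynomial for given lifetime commands. Within that closure, unless P = NP, an efficient algorithm that covers the original system must sometimes produce a type with as many lifetimes as the depth of the input.

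We have not determined the best exponent in Corollary 1(iii), or the best achievable width for programs without functions. We also leave open whether every constant width remains hard when reannotation and polymorphism over fractions are allowed together.

## References

1. L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022. arXiv:2107.09423.
2. J. Boyland. Checking interference with fractional permissions. SAS 2003.
3. W. Brandon, B. Driscoll, F. Dai, J. Ragan-Kelley, M. Milano, A. Aiken. Fully-automatic type inference for borrows with lifetimes. OOPSLA 2026.
4. J. L. Carter, M. N. Wegman. Universal classes of hash functions. J. Comput. Syst. Sci. 18, 1979.
5. C. Chekuri, S. Khanna. On multidimensional packing problems. SIAM J. Comput. 33, 2004.
6. Y. Chen, F. Long, N. Xie. A calculus for borrowability. arXiv:2611.31798, 2026.
7. P. Erdős, G. Szekeres. A combinatorial problem in geometry. Compositio Math. 2, 1935.
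8. R. M. Karp, M. O. Rabin. Efficient randomized pattern-matching algorithms. IBM J. Res. Dev. 31, 1987.
9. Y. Matsushita, T. Tsukada, N. Kobayashi. RustHorn: CHC-based verification for Rust programs. ESOP 2020.
10. T. Nakayama, Y. Matsushita, K. Sakayori, R. Sato, N. Kobayashi. Borrowable fractional ownership types for verification. VMCAI 2024. arXiv:2310.20430.
11. OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. 2026. (Cited from memory.)
12. H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3, 1990.
13. K. Suenaga, N. Kobayashi. Fractional ownerships for safe memory deallocation. APLAS 2009.
14. T. Terauchi. Checking race freedom via linear programming. PLDI 2008.
15. J. Toman, R. Siqi, K. Suenaga, A. Igarashi, N. Kobayashi. ConSORT: Context- and flow-sensitive ownership refinement types for imperative programs. ESOP 2020.
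16. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3, 2007.

## A Proof of Theorem 1

**(a)** Map $\mathbf{ref}^{\alpha,r}_{\beta,s}$ to $r\alpha+s(\alpha-\beta)$, and give removed variables the type 0. This map preserves ownership, substitution, (Share) and (Borrow). Deleting the coordinate $\beta$ leaves $(r+s)\alpha$, as in $\mathsf B$. If instead $\alpha$ ends, it is minimal, so $s=0$ and the result is 0.

**(b)** Let each execution of `newlft` create a fresh *dynamic* lifetime. Each activation maps its live lifetimes to dynamic ones, with parameters mapped through the substitution of the call. By the conventions of Section 2.1, the live dynamic lifetimes form a stack. By induction on calls, $\beta<\alpha$ implies that the image of $\beta$ is newer than that of $\alpha$.

For $d$ at most the stack height, let $\lambda_d(\tau)$ sum the coefficients of the lifetimes whose images are among the $d$ oldest. This linear map is nonnegative on generators, hence on types. We claim that, for every $d$ and every address, the values of $\lambda_d$ on the holders sum to at most 1.

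- Copying a reference, a successful `alias`, and entering a call preserve each sum.
- Weakening and returning preserve each sum except for discarded types, whose values are nonnegative.
- Allocation creates a new address with one holder, whose value is 0 or 1.
- After `newlft`, the sum for the new stack height equals the sum for the old height.
- `endlft` deletes only the newest coordinate, so the remaining sums are unchanged.

The other commands change no type. Taking $d$ to be the stack height gives (b).

**(c)** First determine by unification which variables are references. Represent each type in an environment, signature, retained part or discarded part by nonnegative weights on the at most $m^2$ generators. Every rule is then a set of linear equations, except that a write gives a linear inequality. The resulting linear program has polynomial size, and its solutions describe exactly the typings. No type can mention more than the $m$ live lifetimes. ∎

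## B Proofs for Section 4

### B.1 Proof of Lemma 1

Say that a set $Y$ of at most two unknowns *determines* an unknown $Z$ if, under $\mu_{Y\cup\{Z\}}$, the value of $Z$ is almost surely a function of the value of $Y$. By consistency of marginals, the same function works under every $\mu_S$ with $S\supseteq Y\cup\{Z\}$.

We show by induction on $i$ that some $H_{p,i}$ determines each of $X_1,\dots,X_i$. For $i=0$ there is nothing to prove.

Suppose the claim holds for $i<n$ and $p$, and put $Y=\{H_{p,i},X_{i+1}\}$. Then $Y$ determines $X_1,\dots,X_{i+1}$. Each $y\in\operatorname{supp}\mu_Y$ thus gives a string $x(y)\in\{0,1\}^{i+1}$. The set $W$ of these strings has at most $4m^2$ elements.

Write $h_u(x_1\cdots x_j)=\sum_{l\le j}x_lu^{j-l}$. For every $u\in\mathbb F$ and $j\le i+1$, we have almost surely

$$H_{u,j}=h_u\big(x_1(Y)\cdots x_j(Y)\big).\tag{1}$$

For $j=0$ this is a constraint. The step from $j-1$ to $j$ follows from the recurrence for $H_{u,j}$, under the distribution on $Y\cup\{H_{u,j-1},X_j,H_{u,j}\}$. That set has at most five unknowns.

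For distinct $x,x'\in W$, the difference $h_u(x)-h_u(x')$ is a nonzero polynomial in $u$ of degree less than $n$. There are fewer than $8m^4$ such pairs, and $q>8nm^4$. So $h_u$ is injective on $W$ for some $u$.

Fix this $u$, and let $j\le i+1$. Under the distribution on $Y\cup\{H_{u,i+1},X_j\}$, equation (1) shows that $H_{u,i+1}$ fixes the string $x(Y)$, and therefore fixes $X_j=x_j(Y)$. This completes the induction.

Finally, take $H_{p,n}$ that determines all the $X_j$, and a value of it with positive probability. This value gives a Boolean assignment. For each clause, the distribution on $H_{p,n}$ and the variables of that clause shows that the assignment satisfies it. ∎

### B.2 Proof of Lemma 2

Choose $u\ne0$ and $v$ uniformly, and fix $j\in\{1,\dots,m\}$. Let $b$ count the integers in $[0,q)$ congruent to $j-1$ modulo $m$. Then $\eta=b/q\ge1/(2m)$. Let $Z$ count the $a\in A$ with $\pi(a)=j$, so that $\mathbb EZ=|A|\eta$.

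For $a\ne a'$, the pair $(ua+v,ua'+v)$ is uniform over pairs of distinct elements. Both $a$ and $a'$ are therefore counted with probability $b(b-1)/(q(q-1))\le\eta^2$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives

$$\Pr[Z=0]\le\frac1{|A|\eta}<\frac1m.$$

A union bound over $j$ finishes the proof. ∎

### B.3 Proof of Theorem 2(a)

Let $\sigma$ solve the constraint system. We choose the following signatures.

- In $F_S$, the input type of $x_a$ is $\mathbf{ref}^{\alpha,1}$ if $a=\sigma|_S$, and $\mathbf{ref}^{\alpha,0}$ otherwise.
- In $G_{H,\pi,j}$, the two inputs have no loans. Their ownerships are $(1,0)$ if $\pi(\sigma(H))\le j$, and $(0,1)$ otherwise.
- All output types of parameters are $\mathbf{ref}^{\alpha,0}$.

If $\sigma|_S\in C$, gathering $C$ moves the full ownership to $x_C$ by (Share). Otherwise it moves nothing. Every set gathered in a Write branch contains $\sigma|_S$, and every Marginal or Threshold call receives the required types. Remaining ownership is discarded on return. The bodies of the $G$ functions and the Entry branches are likewise typed by (Share).

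Consider a staircase, and let $k=\pi(\sigma(H))$. The fragment `lend(y, β)` has two typings that we use.

- *Idle.* The variable $c$ receives $\mathbf{ref}^{\alpha_m,0}$, then $y$ borrows the fraction 0, and $w$ is unchanged.
- *Active*, when $w:\mathbf{ref}^{\alpha_m,1}$. The variable $c$ receives everything, then $y$ borrows everything, and the loan moves back to $w$. This leaves $y:\mathbf{ref}^{\beta,1}$ and $w:\mathbf{ref}^{\alpha_m,0}_{\beta,1}$.

In the first loop, make `lend` active only for $j=k-1$. For $j<k-1$, the variable $z_{j+1}$ has type $\mathbf{ref}^{\alpha_{j+1},1}$ when round $j$ starts. Let $d_j$ borrow all of it and pass it to $z_j$. In the other rounds, $d_j$, if present, borrows 0 from $z_{j+1}:\mathbf{ref}^{\alpha_{j+1},0}$.

At the start of round $j$ of the second loop, $\alpha_1,\dots,\alpha_{j-1}$ have ended.

- If $j<k$, then $z_j:\mathbf{ref}^{\alpha_j,1}$. Make `lend` idle, so the call receives ownerships $(0,1)$.
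- If $j\ge k$, then $z_j:\mathbf{ref}^{\alpha_j,0}$ and $w:\mathbf{ref}^{\alpha_m,1}$. Make `lend` active, so the call receives $(1,0)$. Ending $\alpha_j$ restores $w$.

Both cases match the signature. By $t_m$ every loan of $w$ has ended, so the final write is allowed. ∎

### B.4 Flow of Ownership

Fix an $\mathsf A$-typing and a point $t$. For a type $\tau$ occurring on the path from the root of the body to $t$, let $\omega_t(\tau)$ be the sum of its coefficients at the lifetimes that are live at $t$. At $t$ itself, $\omega_t=\mathrm{Own}$.

Call a set $X$ of reference variables *closed* on a segment of that path if the commands in the segment satisfy three conditions:

- no member of $X$ is bound by `mkref`, bound by a call, or passed to a call;
- if `let x = y` has $x\in X$, then $y\in X$;
- each `alias` has both or neither of its variables in $X$.

**Lemma 3.** *The map $\omega_t$ is nonnegative on types. If $X$ is closed on a segment, then $\sum_{x\in X}\omega_t(\Gamma(x))$ does not increase along it. Variables not yet bound count as 0.*

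*Proof.* If $\beta<\alpha$, then $\alpha$ cannot end while $\beta$ is live. So $\omega_t(\alpha-\beta)\ge0$, and clearly $\omega_t(\alpha)\ge0$.

A lifetime that ends before $t$ does not contribute to $\omega_t$, and a new lifetime starts with coefficient 0. Thus lifetime commands preserve all values. A `let` or `alias` inside $X$ preserves the sum. Copying out of $X$ and weakening subtract nonnegative values. No other command affects $X$. ∎

We also use the fact that an argument's ownership at a call is at least that of the declared input type. Indeed, substitution preserves $\mathrm{Own}$, and $\mathrm{Own}(\rho_i)\ge0$.

### B.5 Proof of Theorem 2(b)

Fix an $\mathsf A$-typing of any reannotation of $P$. Let $\mu_S(a)\ge0$ be the ownership of the input type of $x_a$ in $F_S$.

**Lemma 4.** *The $\mu_S$ form a local solution. The input ownerships of $G_{H,\pi,j}$ are $\mu_H(C_{\pi,j})$ and $1-\mu_H(C_{\pi,j})$.*

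*Proof.* In the Entry branch for $S$, the set of all reference variables is closed from just after the allocation to the call. Lemma 3 gives $\mu_S(\mathbb F^S)\le1$.

Lifetime parameters stay live throughout a function body, so $\omega_t=\mathrm{Own}$ on its input types for every point $t$ of the body. If a branch gathers $C$, then $\{x_a:a\in C\}$ is closed up to its write or call. The ownership of $x_C$ there is therefore at most $\mu_S(C)$.

A Write branch now gives $\mu_S(C)\ge1$. So $\mu_S$ is a probability distribution that satisfies every constraint within $S$.

A Marginal branch gives $\mu_T(b)\le\mu_S(C_b)$ for all $b$. Both sides sum to 1, so equality holds.

Let $g,g'$ be the input ownerships of $G_{H,\pi,j}$. Its Threshold branch gives $g\le\mu_H(C_{\pi,j})$ and $g'\le1-\mu_H(C_{\pi,j})$. The write in its own body gives $g+g'\ge1$. So both inequalities are equalities. ∎

Suppose $\varphi$ is unsatisfiable. By Lemmas 1 and 2, some $\pi\in\Pi$ maps the support of some $\mu_H$ onto $\{1,\dots,m\}$. Writing $r_j=\mu_H(C_{\pi,j})$, we get

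$$0<r_1<\dots<r_{m-1}<1.$$

Consider the staircase for $H$ and $\pi$, and let $\tau=\Gamma_s(w)$. For $j<m$, apply Lemma 3 with $t=t_j$ three times.

1. The set of all reference variables is closed from just after the allocation to $s$. Hence $\omega_{t_j}(\tau)+\omega_{t_j}(\Gamma_s(z_j))\le1$.
2. The set consisting of $w$, $y_j$ and the temporaries $c$ of the second loop is closed from $s$ to $t_j$. Hence $\omega_{t_j}(\tau)\ge r_j$.
3. The set $\{z_j\}$ is closed from $s$ to $t_j$. Hence $\omega_{t_j}(\Gamma_s(z_j))\ge1-r_j$.

It follows that $\omega_{t_j}(\tau)=r_j$. The set consisting of $w$ and those temporaries is closed from $s$ to $t_m$, so the final write gives $\omega_{t_m}(\tau)\ge1$.

Let $U_j$ be the set of lifetimes that have a nonzero coefficient in $\tau$ and are live at $t_j$. Then $U_1\supseteq\dots\supseteq U_m$. The coefficient sums over these $m$ sets are distinct and nonzero, so the sets are distinct and nonempty. Therefore $|U_1|\ge m$, and $\tau$ has width at least $m$. ∎

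### B.6 Proof of Corollary 1

For hardness in (i), take $m=3$ and use Theorem 1(a). For membership in NP, guess which variables are references, the lifetimes in every type including intermediate sums, and the rule used for each addition. What remains is a linear program of polynomial size in the fractions.

For (ii), take $m=k+1$.

For (iii), take $m=\max(3,|\varphi|)$. Then $N\le m^d$ for an absolute constant $d$, and any $0<\delta<1/d$ works. ∎

## C Proof of Theorem 3

### C.1 Construction

Take a graph with vertices $1,\dots,n$ and a number of colours $c\le n$. Put $M=2n$. We use three abbreviations, with fresh $b$, $b'$ and $u_j$ at each use.

```
run(u_1, ..., u_M):
    u_1 := 0; endlft α_1; ...; u_M := 0; endlft α_M; 0

collect(X, u):
    let u = z in
    for each x in X:
        let b = x in let b' = z in alias(b' = b); alias(u = b');

check(X_1, ..., X_M):
    collect(X_1, u_1) ... collect(X_M, u_M) run(u_1, ..., u_M)
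```

The program is:

```
newlft α_M in ... newlft α_1 in
let x_M = mkref 0 in let z = x_M in
run(x_M, ..., x_M)  □
( let x_(M−1) = x_M in ... let x_1 = x_2 in
  for each vertex v and colour i:  let o_(v,i) = x_(2v) in
  // point s
  BRANCHES )
```

Put $X_{2v-1}=\{x_{2v-1}\}$ and $X_{2v}=\{o_{v,1},\dots,o_{v,c}\}$. Then `BRANCHES` is a choice among the following.

- The *base branch* is $\mathtt{check}(X_1,\dots,X_M)$.
- For each clique $K$ of size $k+1$ and each colour $i$, a branch first executes $\mathtt{collect}(\{o_{v,i}:v\in K\},w)$ with $w$ fresh. It then executes the same `check`, with $o_{v,i}$ replaced by $w$ in $X_{2v}$ for every $v\in K$.

For fixed $k$, the construction takes polynomial time.

### C.2 From a Colouring to a Typing

Suppose the graph has a proper $c$-colouring. Put $\kappa_1=\mathbf{ref}^{\alpha_1,1}$, and $\kappa_j=\mathbf{ref}^{\alpha_j,0}_{\alpha_{j-1},1}$ for $j>1$. Call a type *empty* if it has the form $\mathbf{ref}^{\gamma,0}$.

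Give $z$ the empty type of lifetime $\alpha_M$. Then $x_M$ has full ownership, which types the first `run`. In the other branch, successive borrows give $x_j:\kappa_j$. By (Share), move $\kappa_{2v}$ to $o_{v,i}$, where $i$ is the colour of $v$, and leave the other $o_{v,i'}$ empty.

A fragment $\mathtt{collect}(X,u)$ can move the type of any one member of $X$ to $u$, or move nothing, while leaving the other members unchanged. To see this, create $u$ and all the $b'$ empty, with the lifetime of the chosen member, or $\alpha_M$ if there is none. This is possible because $z$ has the greatest lifetime. The chosen type then moves through $b$ and $b'$ by (Share). For every other member, $b$ and $b'$ are both empty. Their lifetimes are equal or comparable, so their sum exists and the aliases can leave all types unchanged.

A clique contains at most one vertex of colour $i$, so at most one $\kappa_j$ must move to $w$. In every branch, the $j$-th set of the `check` then has a member of type $\kappa_j$. Move that type to $u_j$. It becomes full ownership just before the $j$-th write. The program is therefore $\mathsf B$-typable.

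### C.3 From a Narrow Typing to a Colouring

Suppose there is an $\mathsf A$-typing of width at most $k$. Let $\omega_j$ sum the coefficients of $\alpha_j,\dots,\alpha_M$. This is the map $\omega_t$ of Lemma 3 for the $j$-th write of any `run`.

At the first choice, the $\omega_j$-values of $x_M$ and $z$ sum to at most 1. The first `run` forces the value of $x_M$ to be at least 1. So $z$ has value 0 there, and it keeps value 0 because $\{z\}$ is closed afterwards.

Write $a_j(x)=\omega_j(\Gamma_s(x))$. By Lemma 3, $\sum_xa_j(x)\le1$.

For a fragment $\mathtt{collect}(X,u)$, consider the set consisting of $X$, $z$, $u$ and the temporaries of that fragment. It is closed on the fragment, and on the whole `check` if the fragment belongs to one. So the value of $u$ is bounded by the earlier total value of $X$. The base branch thus gives

$$\sum_{x\in X_j}a_j(x)=1,\qquad a_j(x)=0\ \text{ for }x\notin X_j.$$

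Colour each vertex $v$ with some $i$ such that $a_{2v}(o_{v,i})>0$.

Suppose a clique $K$ of size $k+1$ receives a single colour $i$. Let $\tau$ be the type of $w$ just after it is collected in the branch for $K$ and $i$. Fix $v\in K$. All sources of $w$ have $a_{2v-1}$-value 0, so $\omega_{2v-1}(\tau)=0$. On the other hand, write number $2v$ in this branch gives

$$1\le\omega_{2v}(\tau)+\sum_{i'\ne i}a_{2v}(o_{v,i'})=\omega_{2v}(\tau)+1-a_{2v}(o_{v,i}).$$

Hence $\omega_{2v}(\tau)>0$. The coefficient of $\alpha_{2v-1}$ in $\tau$ is $\omega_{2v-1}(\tau)-\omega_{2v}(\tau)$, which is nonzero. This holds for all $k+1$ vertices of $K$, contradicting the width bound.

### C.4 Conclusion of the Proof

A graph on $h$ vertices with no clique of size $k+1$ has an independent set of size at least $\lfloor h^{1/k}\rfloor$. This follows from the Ramsey bound $R(k+1,t)\le\binom{k+t-1}{k}\le t^k$ [7]. Repeatedly removing such sets colours the graph with $O(h^{1-1/k})$ colours. Applying this to each colour class of C.3 shows that a typing of width at most $k$ implies $\chi\le O(n^{1-1/k})\,c$, where $\chi$ is the chromatic number.

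Suppose an algorithm as in Theorem 3 exists, and let $c$ be the least number of colours whose program it accepts. Then $c\le\chi$ by C.2, and $\chi\le O(n^{1-1/k})\,c$ by the preceding paragraph. Zuckerman [16] proved that, for every $\varepsilon>0$, approximating the chromatic number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ is NP-hard. Taking $\varepsilon<1/k$ gives P = NP. ∎
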